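# The Number of Posterior Draws Needed to Realise a δ-Optimal Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu and Rohwer showed that the Bayes estimate under the δ-divergence is the renormalised δ-average over the posterior. For δ = 1 it can be sampled with one posterior draw. For 0 < δ < 1 we determine, up to constants depending on δ, how many independent draws are needed when nothing else is known about the posterior and all other computation is free.

Consider the posteriors whose optimal error is at most $(1-a)/(\delta(1-\delta))$, where $0<a\le1/2$. The worst-case mean cost of exact sampling is of order $1/a$ if $1/\delta$ is an integer, and of order $a^{-1/(1-\delta)}$ for every other $\delta<1/2$. For $1/2<\delta<1$ exact sampling is possible, but its worst-case mean cost is infinite. With at most $M$ draws, the minimax excess generalisation error over all posteriors is of order $1/M$ if $1/\delta$ is an integer, and $M^{-(1-\delta)}$ otherwise.

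The upper bounds hold for every dominated model. The lower bounds hold for Gaussians of unit variance with non-conjugate priors.

## 1 Introduction

Bayesian decision theory gives an explicit solution to the problem of estimating a distribution under an information divergence. One averages the δth power of the density over the posterior, takes the power $1/\delta$, and renormalises [ZR95]. See also [CG99, Ama07]. For Gaussians with conjugate priors, Zhu and Rohwer obtained the result in closed form.

For a model such as a neural network, the posterior is usually available only through draws. Two footnotes of [ZR95] bear on this situation. The third allows an estimate to be represented by a machine which samples from it. The seventh identifies the 1-optimal estimate with the distribution used in the Monte Carlo method of [Nea95]. We ask how far this representation extends to other values of δ, and how much generalisation is lost when the number of draws is limited.

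The closest earlier work concerns sampling from the normalised power $w^r$ of an unknown discrete distribution $w$. This is the special case of our problem, with $r=1/\delta$, in which the densities of the model have disjoint supports.

- A rejection method for real $r>1$, using at least $\|w\|_r^{-r}$ draws on average, is given in [SLMZ25]. It rests on a Bernoulli factory [KO94] for fractional powers [Men19].
- For integer $r$, the optimal order $1/\|w\|_r$ was recently attained in [EPP27].
- A difference between integer and non-integer orders is known in the estimation of Rényi entropy [AOST17].

These samplers compare labels for equality. Densities drawn from a continuous posterior never coincide. They overlap in arbitrary ways, and their values need not have any known bound.

Here we construct exact machines for arbitrary posteriors on any dominated model, and show that their worst-case orders cannot be improved for the Gaussian location model. The cost is governed by a number $A\in(0,1]$, defined so that the error of the optimal estimate is $(1-A)/(\delta(1-\delta))$. The machines are not told $A$. Counting only draws, the orders for the Gaussian model are as follows, where $0<a\le1/2$.

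| δ | Mean cost of exact sampling, worst case over $A\ge a$ | Excess error with $M$ draws, worst case over all posteriors |
|---|---|---|
| $1/2,\ 1/3,\ 1/4,\dots$ | $a^{-1}$ | $M^{-1}$ |
| other values in $(0,1/2)$ | $a^{-1/(1-\delta)}$ | $M^{-(1-\delta)}$ |
| $(1/2,1)$ | infinite | $M^{-(1-\delta)}$ |

For disjoint supports $A=\|w\|_r$. The first row therefore extends the cost bound of [EPP27] to overlapping densities. The second improves the exponent of [SLMZ25] from $r$ to $r/(r-1)$ even in the discrete case.

The problem and a Markov chain common to both constructions are set out in §2. The machines are given in §3 and the lower bounds in §4. Their scope is discussed in §5.

## 2 General Theory

### 2.1 Optimal estimates and machines

Let $p_\theta(y)$ be a jointly measurable family of probability densities with respect to a σ-finite carrier measure. The sample space $Y$ and the parameter space $\Theta$ are standard Borel. The data are fixed throughout, and the posterior $\Pi$ may be any probability measure on $\Theta$.

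**Notation.** Unless stated otherwise, $0<\delta<1$. Put $r:=1/\delta$, $m:=\lfloor r\rfloor$ and $\gamma:=r-m$. We write $\|\cdot\|$ for the $L_r$ norm of a function or the $\ell_r$ norm of a vector, $\langle\cdot\rangle$ for the posterior mean, and $[x]$ for the unit mass at $x$. The letters $c,C$ denote positive constants depending only on δ, which may change between occurrences.

Define

$$g_\theta:=p_\theta^\delta,\qquad g:=\langle g_\theta\rangle,\qquad A:=\|g\|,\qquad q_\delta:=(g/A)^r. \tag{2.1}$$

Since $\|g_\theta\|=1$, we have $0<A\le1$. The generalisation error of an estimate $q$ is

$$E_\delta(q):=\langle D_\delta(p_\theta,q)\rangle=\frac{1-\int g\,q^{1-\delta}}{\delta(1-\delta)},$$

where any singular part of $q$ contributes nothing to the integral. By Hölder's inequality the minimiser is $q_\delta$, as in [ZR95, Theorem 2.3]. The excess error is

$$\Delta(q):=E_\delta(q)-E_\delta(q_\delta)=\frac{A-\int g\,q^{1-\delta}}{\delta(1-\delta)}. \tag{2.2}$$

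**Definition 2.1 (Machine)** A machine is a randomised sequential procedure which knows the model and δ, and has access to $\Pi$ only through independent draws. It stops after an almost surely finite number $N$ of draws and returns a point of $Y$. Its estimate is the law $q$ of that point. It is *exact* if $q=q_\delta$ for every $\Pi$. It has *budget* $M$ if $N\le M$ always.

Any measurable operation on the drawn densities is allowed, including integration.

**Lemma 2.1 (Truncation)** *Every exact machine gives a machine with budget $M$ whose estimate satisfies, for every $\Pi$,*

$$\delta(1-\delta)\,\Delta(q)\le A\,\mathbb P(N>M).$$

**Proof:** Return an arbitrary point if draw $M+1$ is requested. Let $f$ be the density of the output restricted to the event $N\le M$. Then $f\le q_\delta$ and $f\le q$. Hence $\int gq^{1-\delta}=A\int q_\delta^\delta q^{1-\delta}\ge A\int f$. □

An *attempt* is a procedure which either fails or returns a point, such that the point has law $q_\delta$ conditionally on success. Independent attempts, made until the first success, form an exact machine provided that a success almost surely occurs.

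### 2.2 A Markov chain on pools of draws

A *pool* of size $n$ is a Poisson process $\xi$ on $\Theta$ with intensity $n\Pi$. It costs a Poisson($n$) number of draws. We use two standard facts [LP17, Chapters 4 and 5], for nonnegative measurable $F$. The first is the Mecke formula,

$$\mathbb E\sum^{\ne}_{\theta_1,\dots,\theta_k\in\xi}F(\theta_1,\dots,\theta_k,\xi)=n^k\int\mathbb E\,F\Big(\theta_1,\dots,\theta_k,\xi+\sum_i[\theta_i]\Big)\,d\Pi^k, \tag{2.3}$$

where the sum is over ordered tuples of different draws. For the second, let $\xi'$ be obtained by deleting each $\theta\in\xi$ independently with probability $d(\theta)$. The deleted and retained parts are independent, so

$$\mathbb E\Big[F(\xi)\prod_{\theta\in\xi}(1-d(\theta))\Big]=e^{-n\langle d\rangle}\,\mathbb E F(\xi'). \tag{2.4}$$

**Definition 2.2 (Scheme)** A scheme consists of a state space $S$, a finite kernel $\Lambda(\xi,ds)$ with total mass $T(\xi)$, and a possibly randomised map $\Phi(s,\xi)$ which modifies a pool. None of these may depend on $\Pi$. We require that for some finite measure $\lambda$, depending on $\Pi$, and all $F\ge0$,

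$$\mathbb E\int F(s,\xi)\,\Lambda(\xi,ds)=\int\mathbb E\,F(s,\Phi(s,\xi))\,\lambda(ds). \tag{2.5}$$

Adjoin a state $*$, with $\Phi(*,\xi):=\xi$. Given a number $\phi>0$, define a transition from $s$ as follows. Take a fresh pool $\xi$ and form $\eta=\Phi(s,\xi)$. Move to $*$ with probability $1/(1+\phi T(\eta))$. Otherwise move to a state drawn from $\Lambda(\eta,\cdot)/T(\eta)$.

**Lemma 2.2** *The probability measure $\pi$ proportional to $[*]+\phi\lambda$ is stationary for this chain.*

**Proof:** Start from the measure $[*]+\phi\lambda$. By (2.5), the resulting measure of $\eta$ has density $1+\phi T$ with respect to the law of a pool. The next state therefore has measure $[*]+\phi\,\mathbb E\Lambda(\xi,\cdot)$, which is $[*]+\phi\lambda$ by (2.5) again. □

Keeping the current state among fresh candidates is the conditional resampling idea of [ADH10]. The use of an added state for exact simulation follows [LDL14].

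## 3 Exact Machines

### 3.1 When 1/δ is an integer

We use all $m$-fold overlaps within a pool. One density can overlap every member of a given pool. For example, adjoining the average of $n$ disjoint densities raises the sum of their pairwise Hellinger affinities from $0$ to $\sqrt n$. We therefore control the influence of the current state on average over the fresh pool, and exploit this through the following result.

**Theorem 3.1 (Huber [Hub16])** *Let $K>1$ and $0<\epsilon<1$ be known. Given a coin with unknown probability $x$ of heads, where $Kx\le1-\epsilon$, a coin with probability $Kx$ can be simulated with at most $9.5K/\epsilon$ tosses on average.*

**Theorem 3.2** *Let $1/\delta=m\ge2$ be an integer. For every model there is an exact machine such that $\mathbb EN\le C/A$ for every posterior.*

**Proof:** Fix a pool size $n\ge1$ and put $L:=nA$.

*The scheme.* A state is $s=(y,\theta_1,\dots,\theta_m)$. Let

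$$\Lambda(\xi,\cdot):=\sum^{\ne}_{\theta_1,\dots,\theta_m\in\xi}\Big(\prod_i g_{\theta_i}(y)\,dy\Big)\otimes[(\theta_1,\dots,\theta_m)],\qquad \Phi(s,\xi):=\xi+\sum_i[\theta_i].$$

By (2.3), condition (2.5) holds with $\lambda=n^m\prod_i g_{\theta_i}(y)\,dy\,d\Pi^m$. The $y$-marginal of $\lambda$ is $L^mq_\delta$, and so $\mathbb ET(\xi)=L^m$.

Split the tuples in $\Phi(s,\xi)$ according to which positions hold fresh draws. Then (2.3) and Minkowski's inequality give

$$\mathbb E\,T(\Phi(s,\xi))\le\int\Big(ng+\sum_i g_{\theta_i}\Big)^m\le(L+m)^m. \tag{3.1}$$

The final bound also holds for $s=*$. Taking $F=T$ in (2.5) yields $\mathbb ET(\xi)^2\le L^m(L+m)^m$. For $L\ge1$, Chebyshev's inequality then gives

$$\mathbb P\big(T(\xi)<L^m/2\big)\le4\big((1+m/L)^m-1\big)\le C/L.$$

*The weight.* With $m$ independent pools, define

$$\phi:=\mathbb E\,\frac1{1+T(\xi_1)+\dots+T(\xi_m)}.$$

This number is unknown, but a coin with probability $\phi$ can be tossed at the cost of $m$ pools. Jensen's inequality gives $\phi\ge1/(1+mL^m)$. For $L\ge1$ we also have $\phi\le2L^{-m}+(C/L)^m$, and always $\phi\le1$. Hence $\phi(L+m)^m\le C$ for all $L$.

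Let $\alpha(s)$ be the probability of moving from $s$ to $*$. By (3.1) and Jensen's inequality,

$$\alpha(s)\ge2\beta\quad\text{for all } s,\ n\text{ and }\Pi, \tag{3.2}$$

where $\beta\in(0,1/2)$ is a known constant depending only on $m$.

*One transition.* Given $T=T(\eta)$, use the two-coin method of [GLR17]. With probability $1/(1+T)$ choose $*$. Otherwise toss the φ-coin, choosing $S$ on heads and starting again on tails. This chooses $*$ with probability $1/(1+\phi T)$ and needs at most $1/\phi$ tosses on average. A transition from any state therefore costs at most $Cn(1+L^m)$ draws on average.

*Sampling π.* We follow [MG98, LDL14]. By (3.2) the transition kernel can be written as $\beta[*]+(1-\beta)Q$ for a Markov kernel $Q$. Iterating $\pi=\beta[*]+(1-\beta)\pi Q$ gives

$$\pi=\sum_{j\ge0}\beta(1-\beta)^jQ^j(*,\cdot).$$

It is thus enough to make a geometric number of $Q$-steps from $*$.

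A $Q$-step from $s$ lands in $S$ with probability $(1-\alpha(s))/(1-\beta)\le1-\beta$. Theorem 3.1 simulates this event from a bounded mean number of ordinary transitions from $s$. If the event does not occur, move to $*$. If it does, repeat ordinary transitions from $s$ until one lands in $S$. The unconditional mean number of these further transitions is at most $1/(1-\beta)$. So one sample from π costs at most $Cn(1+L^m)$ draws on average.

*The machine.* An attempt samples π, fails at $*$, and otherwise returns $y$. It succeeds with probability $\phi L^m/(1+\phi L^m)$, which is at least $1/(m+2)$ when $L\ge1$.

Choose $J$ with $(1-1/(m+2))^J\le2^{-m-2}$. Make $J$ attempts at each of $n=1,2,4,\dots$ until one succeeds. Let $n_0\le2/A$ be the first of these sizes with $L\ge1$. The smaller sizes cost at most $Cn_0$ in total on average. Size $2^jn_0$ is reached with probability at most $2^{-(m+2)j}$, and then costs at most $C2^{(m+1)j}n_0$ on average. Summing over $j$ proves the theorem. □

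### 3.2 When 1/δ is not an integer

Now we need a fractional power of the mean of an unbounded variable. The following identity turns it into a power of the probability of a coin.

**Lemma 3.3** *For any finite measure $\nu$ on $[0,\infty)$,*

$$\int_0^\infty\nu\{w:w^r>v\}\Big(\int\min(1,wv^{-\delta})\,\nu(dw)\Big)^{r-1}dv=\Big(\int w\,\nu(dw)\Big)^r.$$

**Proof:** The function $\mu(x):=\int\min(w,x)\,\nu(dw)$ is Lipschitz, with derivative $\nu\{w>x\}$ almost everywhere. Substituting $v=x^r$ turns the left side into $\int_0^\infty r\mu^{r-1}\mu'\,dx=\mu(\infty)^r$. □

**Notation.** For $z=(y,v)\in Y\times(0,\infty)$ put

$$b_\theta(z):=\mathbf 1\{v<p_\theta(y)\},\qquad t_\theta(z):=\min\{1,(p_\theta(y)/v)^\delta\},$$

and let $b:=\langle b_\theta\rangle$ and $t:=\langle t_\theta\rangle$. Let $P_m(x):=e^{-x}x^m/m!$.

The density $b$ can be sampled with one draw θ, by taking a uniform point under the graph of $p_\theta$. Lemma 3.3 and the Gamma integral give

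$$\int_0^\infty b\,t^{r-1}\,dv=g(y)^r,\qquad \int_0^\infty\tau^{-r}P_m(t\tau)\,d\tau=\frac{\Gamma(1-\gamma)}{m!}\,t^{r-1}. \tag{3.3}$$

The chain will supply the part $\tau<n$ of the second integral, and a direct rejection step will supply the rest.

**Theorem 3.4** *Suppose that $r=1/\delta$ is not an integer, and put $n_*:=A^{-1/(1-\delta)}$. For every model there is an exact machine such that, for every posterior and every $M\ge1$,*

$$\mathbb P(N>M)\le C(n_*/M)^{r-1}=CA^{-r}M^{1-r}.$$

*In particular, $\mathbb EN\le Cn_*$ if $\delta<1/2$.*

**Proof:** Fix $n\ge1$ and put $\ell:=n^{r-1}A^r=(n/n_*)^{r-1}$.

*The scheme.* A state is $s=(z,u,\theta_0,\dots,\theta_m)$ with $0<u<1$. To each ordered tuple $\theta_0,\dots,\theta_m$ of different draws in ξ, the kernel $\Lambda(\xi,\cdot)$ assigns the measure

$$b_{\theta_0}(z)\prod_{i=1}^m t_{\theta_i}(z)\prod_{\text{other }\theta\in\xi}\big(1-u\,t_\theta(z)\big)\;u^{-\gamma}\,du\,dz.$$

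The map $\Phi(s,\xi)$ deletes each $\theta\in\xi$ independently with probability $u\,t_\theta(z)$, and then adds $\theta_0,\dots,\theta_m$. By (2.3) and (2.4), condition (2.5) holds with

$$\lambda=n^{m+1}b_{\theta_0}(z)\prod_{i=1}^m t_{\theta_i}(z)\;e^{-nut(z)}u^{-\gamma}\,du\,dz\,d\Pi^{m+1}.$$

Take the known weight $\phi:=(r-1)/(m!\,n)$. Substituting $\tau=nu$, the $z$-marginal of $\phi\lambda$ is

$$b(z)\int_0^n(r-1)n^{r-1}\tau^{-r}P_m(t(z)\tau)\,d\tau. \tag{3.4}$$

*An attempt.* Sample π. If the state is in $S$, return its coordinate $y$. If it is $*$, proceed as follows.

1. Draw $z=(y,v)$ from $b$, and draw τ from the density $(r-1)n^{r-1}\tau^{-r}$ on $(n,\infty)$.
2. Take a fresh pool of size τ. For each member θ, toss a coin with probability $t_\theta(z)$.
3. Return $y$ if there are exactly $m$ heads. Otherwise fail.

The number of heads is Poisson with mean $t(z)\tau$. These steps therefore extend the integral in (3.4) to $(0,\infty)$. By (3.3), starting from the unnormalised measure $[*]+\phi\lambda$, the returned point has measure $\kappa\ell\,q_\delta$, where $\kappa:=(r-1)\Gamma(1-\gamma)/m!$. Failure has mass at most 1. So this is a valid attempt, and

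$$\mathbb P(\text{failure})\le1/(1+\kappa\ell). \tag{3.5}$$

*A bound on T.* Let $B$, $H$ and $G_\xi$ be the sums of $b_\theta$, $t_\theta$ and $g_\theta$ over $\theta\in\xi$. The product over the other draws is at most $e^{m+1}e^{-uH}$. Hence

$$T(\xi)\le e^{m+1}\int BH^m\int_0^\infty e^{-uH}u^{-\gamma}\,du\,dz=C_0\int BH^{r-1}dz=C_0\|G_\xi\|^r,$$

where $C_0:=e^{m+1}\Gamma(1-\gamma)$. The last equality is Lemma 3.3 for the counting measure of the values $g_\theta(y)$, $\theta\in\xi$. Consequently, for every state and every outcome of the deletions,

$$T(\Phi(s,\xi))\le\overline T(\xi):=C_0(\|G_\xi\|+m+1)^r. \tag{3.6}$$

Let $X:=\mathbb E\|G_\xi\|^r$, which is finite because $\|G_\xi\|$ is at most the number of draws in ξ. By (2.3) and Hölder's inequality,

$$X=n\Big\langle\mathbb E\int g_\theta(G_\xi+g_\theta)^{r-1}\Big\rangle\le2^r\big(nA\,X^{1-\delta}+n\big).$$

It follows that $X\le C(n+(nA)^r)$, and so $\phi\,\mathbb E\overline T\le C(1+\ell)$.

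*Sampling π.* We use coupling from the past [PW96]. Drive a transition by its pool ξ and a uniform variable $V$, moving to $*$ when $V\le1/(1+\phi T(\eta))$. Call the transition a *reset* if $V\le1/(1+\phi\overline T(\xi))$. By (3.6), a reset sends every state to $*$. By Jensen's inequality, it has probability $\rho\ge c/(1+\ell)$.

Generate $(\xi_j,V_j)$ for $j=1,2,\dots$ up to the first reset, with index $R$. Start at $*$ and apply transitions $R-1,\dots,1$ in that order. On the event $R\le k$, the result agrees with that of a stationary chain run through transitions $k,\dots,1$. Letting $k\to\infty$ shows that it has law π.

*The cost of an attempt.* Write $|\xi_j|$ for the number of draws in $\xi_j$. The event $R\ge j$ is independent of $\xi_j$, so Minkowski's inequality gives

$$\Big(\mathbb E\Big(\sum_{j\le R}|\xi_j|\Big)^r\Big)^{\delta}\le Cn\sum_{j\ge1}(1-\rho)^{\delta(j-1)}\le Cn(1+\ell).$$

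The pool in step 2 has more than $x$ members with probability at most $(6n/x)^{r-1}+e^{-x/2}$. Here the first term bounds $\mathbb P(\tau>x/6)$, and the second is the Chernoff bound when $\tau\le x/6$. Together with Markov's inequality, these show that the total cost $N_n$ of the attempt satisfies

$$\mathbb P(N_n>x)\le C\big(n(1+\ell)/x\big)^{r-1},\qquad x>0. \tag{3.7}$$

*The machine.* Make one attempt at each of $n=1,2,4,\dots$ until one succeeds. Put $h:=n/n_*$, and let $\sigma_n$ be the probability of reaching size $n$. Multiplying the bounds (3.5) for a sufficiently large fixed number of preceding sizes shows that $\sigma_n=O(h^{-k})$ for $h\ge1$ and each $k$. The implied constant depends only on $k$ and δ. In particular the machine stops.

The numbers $\omega_n:=\min(h,1/h)^{1/2}/7$ sum to at most 1. If $N>M$, then some attempt which was made has $N_n>\omega_nM$. By independence of the attempts and (3.7),

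$$\mathbb P(N>M)\le C\Big(\frac{n_*}M\Big)^{r-1}\sum_n\sigma_n\Big(\frac{h(1+h^{r-1})}{\omega_n}\Big)^{r-1}.$$

The terms are $O(h^{(r-1)/2})$ for $h\le1$ and $O(1/h)$ for $h>1$. Since $h$ runs through a geometric sequence, the sum is at most $C$. When $r>2$, summing the tail bound gives the bound on the mean. □

## 4 Lower Bounds

In §§4.1–4.3 the model is the Gaussian family with unknown mean and unit variance. For any given data, every finitely supported distribution of the mean is the posterior of a proper prior: divide its weights by the likelihoods and renormalise.

### 4.1 The effect of a rare draw

The first bound uses a standard contamination argument, as in [JT15].

**Theorem 4.1** *In the Gaussian model with $0<\delta<1$, every exact machine has $\mathbb EN\ge1/(2A)$ at every posterior. For $\delta=0$, no machine is exact on all posteriors with at most two atoms.*

**Proof:** Put $\Pi'=(1-\epsilon)\Pi+\epsilon[\mu]$. Couple the two runs by replacing each draw with μ, independently with probability ε. The outputs differ with probability at most $1-\mathbb E(1-\epsilon)^N\le\epsilon\,\mathbb EN$, where $N$ refers to Π.

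For $0<\delta<1$ take $\epsilon=A/(1+A)$. The two terms of $(1-\epsilon)g+\epsilon g_\mu$ then have equal norms. As $\mu\to\infty$, the optimal probability of $(\mu/2,\infty)$ tends to 0 under Π and to $1/2$ under $\Pi'$. Hence $\epsilon\,\mathbb EN\ge1/2$.

For $\delta=0$ the optimal estimate is the unit Gaussian centred at the posterior mean. Take $\Pi=[0]$ and $\mu=1/\epsilon$. The two estimates are centred at 0 and 1, while the coupled outputs agree with probability tending to 1 as $\epsilon\to0$. □

For bounds on the error we use well separated means. Put weights $w=(w_0,\dots,w_K)$ on the means $0,D,\dots,KD$. Partition the line into cells $B_i$ according to the nearest mean.

**Lemma 4.2** *Given $K$ and $\epsilon>0$, there is a spacing $D$ such that, for all probability vectors $w$ and all estimates $q$, with $f_i:=q(B_i)$,*

$$\|w\|\le A\le\|w\|+\epsilon,\qquad \delta(1-\delta)\Delta(q)\ge\|w\|-\sum_iw_if_i^{1-\delta}-\epsilon.$$

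**Proof:** Superadditivity of $x^r$ gives $A\ge\|w\|$. Let $e_D$ be the δth power of the probability that a standard Gaussian exceeds $D/2$ in absolute value. Minkowski's inequality gives $\|g\mathbf 1_{B_i}\|\le w_i+e_D$. Hölder's inequality then gives $\int_{B_i}gq^{1-\delta}\le(w_i+e_D)f_i^{1-\delta}$. Choose $D$ with $(K+1)e_D\le\epsilon$ and use (2.2). □

**Theorem 4.3** *In the Gaussian model, every machine with budget $M\ge1$ has $\Delta\ge c/M$ at some finitely supported posterior with $1/(2M)\le A\le1/M$.*

**Proof:** Put $x=1/(2M)$. Let $w_0=x$ and $w_1=0$, and spread the remaining mass equally over the other $K-1$ means. Let $w'$ exchange the first two weights.

The two runs can be coupled to agree with probability at least $1-Mx=1/2$. Thus $f_0(w)+f_1(w')\le3/2$, and by symmetry we may suppose that $f_0(w)\le3/4$. The last $K-1$ weights have norm at most $(K-1)^{\delta-1}$. Lemma 4.2 and Hölder's inequality give

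$$\delta(1-\delta)\Delta\ge x\big(1-(3/4)^{1-\delta}\big)-(K-1)^{\delta-1}-\epsilon.$$

They also give $x\le A\le x+(K-1)^{\delta-1}+\epsilon$. Take $K$ large and ε small. □

### 4.2 When 1/δ is not an integer

The output probabilities of a machine with a finite budget are polynomials with nonnegative coefficients in the posterior weights, as is familiar for Bernoulli factories [KO94]. A non-integer power has a negative derivative of some order. We exploit this at order $M$ atoms simultaneously.

**Theorem 4.4** *Suppose that $r=1/\delta$ is not an integer, and let $0\le a\le1/2$. In the Gaussian model, every machine with budget $M\ge1$ has*

$$\Delta\ge c\,(aM+M^\delta)^{1-r}$$

*at some finitely supported posterior with $a\le A\le C(a+M^{\delta-1})$.*

**Proof:** Put $J:=m+2$ and $K:=HM$, where $H$ is a large integer depending only on δ. Consider the unnormalised weights

$$u_0=2(J+1)aK,\qquad u_1,\dots,u_K\in\{1,\dots,J+1\}.$$

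Let $|u|$ be their sum and put $w=u/|u|$. Then

$$K\le|u|\le2(J+1)K,\qquad w_0\ge a,\qquad\|u\|\le C(aM+M^\delta). \tag{4.1}$$

Fix the spacing by Lemma 4.2, with ε sufficiently small in terms of $a$, $M$ and δ. The required bounds on $A$ follow from (4.1). Put $q_i:=u_i^r/\|u\|^r$.

We may assume that the machine always takes $M$ draws. Conditioning on them shows that $|u|^Mf_i(u)$ is a polynomial in $u$ with nonnegative coefficients. Fix $i\ge1$ and all coordinates except $u_i$. As $u_i=j$ runs through $1,\dots,J+1$, the sequence

$$x_j:=|u|^Mf_i=j^r\cdot\frac{f_i}{q_i}\cdot\frac{|u|^M}{\|u\|^r} \tag{4.2}$$

therefore has a nonnegative $J$th forward difference.

The $J$th derivative of $x^r$ is strictly negative on $(0,\infty)$, because exactly one of $r,r-1,\dots,r-m-1$ is negative. So the $J$th difference of $j^r$ is strictly negative. The last factor in (4.2), divided by its value at $j=1$, lies between $(1+(J+1)^r/H)^{-1}$ and $e^{J/H}$. Hence, for $H$ large and some $\eta>0$ depending only on δ, the inequality $|f_i/q_i-1|\le\eta$ cannot hold for all $J+1$ values of $j$.

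Now choose $u_1,\dots,u_K$ independently and uniformly. Each $i\ge1$ has $|f_i/q_i-1|>\eta$ with probability at least $1/(J+1)$. Some $u$ therefore has at least $K/(J+1)$ such indices. For this $u$, write

$$\|w\|-\sum_iw_if_i^{1-\delta}=\|w\|\sum_i\big(\delta q_i+(1-\delta)f_i-q_i^\delta f_i^{1-\delta}\big).$$

Every term is nonnegative. The function $\delta+(1-\delta)x-x^{1-\delta}$ is convex and vanishes only at $x=1$, so each of the indices just found contributes at least $cq_i\ge c\|u\|^{-r}$. By (4.1), the right side is at least

$$c\,\frac{\|u\|}{|u|}\,K\|u\|^{-r}\ge c\,(aM+M^\delta)^{1-r}.$$

The constant does not depend on the spacing, so Lemma 4.2 completes the proof. □

### 4.3 The optimal orders

Let $\mathcal N(a)$ be the infimum, over exact machines, of the supremum of $\mathbb EN$ over posteriors with $A\ge a$. Let $\mathcal R(M,a)$ be the infimum, over machines with budget $M$, of the supremum of Δ over the same posteriors. We write $\asymp$ for equality up to factors depending only on δ.

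**Corollary 4.5** *In the Gaussian model, for $0<\delta<1$ and $0<a\le1/2$,*

$$\mathcal N(a)\asymp\begin{cases}a^{-1},&1/\delta\text{ an integer},\\ a^{-1/(1-\delta)},&1/\delta\text{ not an integer},\ \delta<1/2,\end{cases}$$

*and $\mathcal N(a)=\infty$ for $1/2<\delta<1$.*

*Let $M\ge1$. If $1/\delta$ is an integer, then $\mathcal R(M,0)\asymp1/M$. Otherwise, for $0\le a\le1/2$,*

$$\mathcal R(M,a)\asymp(aM+M^\delta)^{-(1-\delta)/\delta}.$$

*All the upper bounds hold for every model.*

**Proof:** For integer $r$, the upper bounds follow from Theorem 3.2, Markov's inequality and Lemma 2.1. Theorem 4.3 gives the lower bound on $\mathcal R$. With $M=\lfloor1/(2a)\rfloor$ it also supplies a posterior with $a\le A\le4a$, to which Theorem 4.1 applies.

For non-integer $r$, Theorem 3.4 gives the upper bound on $\mathcal N$. Together with Lemma 2.1 it gives

$$\Delta\le C\min\{A,(AM)^{1-r}\}\le C\min\{M^{\delta-1},(aM)^{1-r}\},$$

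which matches Theorem 4.4.

Finally, apply Theorem 4.4 to the truncation of an exact machine. By Lemma 2.1 and the upper bound on $A$, some posterior with $A\ge a$ has

$$\mathbb P(N>M)\ge cM(aM+M^\delta)^{-r}\ge c\min\{1,a^{-r}M^{1-r}\}. \tag{4.3}$$

Use $\mathbb EN\ge M\,\mathbb P(N>M)$. For $r>2$ take $M=\lceil a^{-1/(1-\delta)}\rceil$, and for $r<2$ let $M\to\infty$. □

We note some further consequences.

- By (4.3), the whole tail bound of Theorem 3.4 has the best possible worst-case order.
- By Theorem 4.1, the machine of Theorem 3.2 has the best possible order of mean cost at each individual posterior of the Gaussian model.
- Since $E_\delta(q)$ is convex in $q$, the lower bounds on $\mathcal R$ also apply to the mean error of any density computed from a stored ensemble of $M$ draws.
- At fixed $a>0$ the contrast is between exponential and polynomial decay. For integer $r$, take $m$ draws, sample $y$ from the arithmetic mean of their densities, and accept with the ratio of the geometric to the arithmetic mean at $y$. This attempt succeeds with probability $A^m$, so $\mathcal R(M,a)\le C(1-a^m)^{\lfloor M/m\rfloor}$.

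### 4.4 One posterior which is hard for every exact machine

The posterior in (4.3) depends on $M$ and on the machine. In the following non-Gaussian model a single posterior suffices.

Let $p_i$ be uniform on $(0,1)\cup(i,i+1)$ for $i\ge1$, with prior weights $w_i\propto1/(i\log^2(i+1))$. Suppose that all the data fall in $(0,1)$. The posterior is then $w$, and $A\ge2^{-\delta}$.

**Theorem 4.6** *Suppose that $1/\delta$ is not an integer. At this posterior, every exact machine for this model has $\mathbb EN^k=\infty$ for all $k>(1-\delta)/\delta$. In particular $\mathbb EN=\infty$ when $1/2<\delta<1$.*

**Proof:** Fix $i$, replace $w_i$ by $x\ge0$, and renormalise. The optimal probability of $(i,i+1)$ becomes

$$q_i(x)=\frac{x^r}{(1-w_i+x)^r+x^r+\sum_{j\ne i}w_j^r}.$$

The function

$$F(x):=(1-w_i+x)^M\,\mathbb P_x\big(N\le M,\ y\in(i,i+1)\big)$$

is a polynomial with nonnegative coefficients. By exactness it is at most $(1-w_i+x)^Mq_i(x)$, which is $O(x^r)$ as $x\to0$. Its coefficients of degree at most $m$ must therefore vanish. For $h\ge1$ this gives

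$$F(w_i)\le h^{-m-1}F(hw_i)\le h^{r-m-1}e^{Mhw_i}q_i(w_i).$$

Choose $h$ with $h^{r-m-1}\le1/(2e)$, and take $M=\lfloor1/(hw_i)\rfloor$. Then

$$\mathbb P\big(N>1/(hw_i),\ y\in(i,i+1)\big)\ge q_i(w_i)/2\ge w_i^r/4.$$

These events are disjoint for different $i$. Hence $\mathbb EN^k\ge\frac14h^{-k}\sum_iw_i^{r-k}$, which diverges when $r-k<1$. □

## 5 Conclusions and discussions

For every $\delta\in(0,1]$, the optimal estimate of [ZR95] can be sampled exactly from independent posterior draws, without conjugacy or bounds on the densities. Sample space and dimension enter the upper bounds only through the optimal generalisation error.

Although the estimates vary smoothly with δ, their cost does not. The values $1,1/2,1/3,\dots$ are exceptional. Strictly between the Hellinger case $\delta=1/2$ and the predictive case $\delta=1$, exact sampling has infinite worst-case mean cost, even for Gaussians. At $\delta=0$ it is impossible in general.

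Three restrictions should be kept in mind. We count draws only, and the machines of §3 evaluate integrals of the drawn densities, which may be expensive. The constants are not uniform in δ. The posteriors in Theorems 4.3 and 4.4 have many separated modes, so smaller classes, such as log-concave posteriors, may admit better orders.

It would be interesting to find the corresponding orders when density evaluations are also charged, and when the draws come from a Markov chain.
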